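\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\GG}{\mathcal G}
\newcommand{\MM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Generalized solutions of metric and topological opinion dynamics:\\ a shorter proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ceragioli, Frasca, Piccoli and Rossi studied two discontinuous models of opinion dynamics, in which an agent follows either the agents within a fixed distance (metric model) or its $\kappa$ nearest neighbors (topological model). We give short, self-contained proofs of their two main theorems under their hypotheses: the interaction strength is a Lipschitz, nondecreasing function of the distance, positive at positive distances. Uniqueness of Krasovsky solutions for almost every initial datum is proved by one argument for both models and every $\kappa$, starting from a lower bound on the divergence of the vector field. Convergence to clusters, which holds for Krasovsky solutions of the metric model and for Caratheodory solutions of the topological model with $\kappa=1$, follows in each case from one differential inequality that bounds the length of the trajectories.
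\end{abstract}

\section{Introduction and summary of results}

Many models of opinion formation let each individual move toward the opinions of a few others, selected according to the current opinions. In the bounded confidence model of Hegselmann and Krause \cite{HK}, the selected individuals are those within a given distance. In its topological variant \cite{Ayd}, they are a given number of nearest ones. In continuous time, both rules produce a differential equation whose right-hand side jumps when the selection changes, so solutions have to be understood in a generalized sense.

The metric model was analyzed on the line in \cite{BHT,CF}, and in any dimension in \cite{SR,PR}. For the topological model with one neighbor, clustering of piecewise smooth solutions on the line was obtained in \cite{CFR}. Ceragioli, Frasca, Piccoli and Rossi \cite{CFPR} then described the Caratheodory and Krasovsky solutions of both models in two theorems, quoting the metric case largely from \cite{PR}. The purpose of this note is to prove both theorems in full by simpler arguments. No result of the papers just cited is used in the proofs.

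\subsection{Models and main results}

Let $V=\{1,\dots,N\}$, with $N\ge2$, be a set of agents with states $x_i\in\R^n$. Set $m=nN$ and $x=(x_1,\dots,x_N)\in\R^m$. Throughout the paper, $a:[0,\infty)\to[0,\infty)$ is Lipschitz continuous and nondecreasing, with $a(r)>0$ for $r>0$. The dynamics is
\begin{equation}\label{eq:model}
\dot x_i=f_i(x):=\sum_{j\in N_i(x)}\phi(x_j-x_i),\qquad \phi(z):=a(\|z\|)\,z,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm and the neighbors $N_i(x)\subseteq V\setminus\{i\}$ are chosen by one of two rules.
\begin{itemize}
\item \emph{Metric model}: $N_i(x)=\{j\ne i:\|x_j-x_i\|<1\}$.
\item \emph{Topological model}: $N_i(x)$ consists of the $\kappa$ other agents nearest to $x_i$, where $1\le\kappa\le N-1$ is fixed and ties are resolved in favor of lower indices.
\end{itemize}
The notions of solution are recalled in Section~\ref{s:def}. The first result contains \cite[Theorem~1]{CFPR}.

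\begin{theorem}[Existence and uniqueness]\label{t:1}
Consider the metric model, or the topological model with any $\kappa$.
\begin{itemize}
\item[(i)] Every initial datum admits a Krasovsky solution on $[0,\infty)$.
\item[(ii)] In the metric model, and in the topological model with $\kappa=1$, every initial datum admits a Caratheodory solution on $[0,\infty)$.
\item[(iii)] For almost every initial datum the Krasovsky solution is unique, and it is also the unique Caratheodory solution.
\item[(iv)] For suitable $n$, $N$ and initial data, uniqueness fails in both senses.
\end{itemize}
\end{theorem}

The second result, which is \cite[Theorem~2]{CFPR}, concerns three properties of a solution on $[0,\infty)$.
\begin{itemize}
\item[\bf P1)] {\bf Average preservation.} The average $\frac1N\sum_i x_i(t)$ is constant.
\item[\bf P2)] {\bf Contractivity of the support.} The convex hull of $x_1(t),\dots,x_N(t)$ is nonincreasing in $t$ with respect to inclusion.
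\item[\bf P3)] {\bf Convergence to cluster points.} The limit $x^\infty=\lim_{t\to\infty}x(t)$ exists and is a \emph{cluster point}, that is, $x_j^\infty=x_i^\infty$ whenever $j\in N_i(x^\infty)$.
\end{itemize}

\begin{theorem}[Properties of solutions]\label{t:2}\leavevmode
\begin{itemize}
\item[(i)] In the metric model, all Caratheodory and Krasovsky solutions satisfy P1), P2) and P3).
\item[(ii)] In the topological model, all Caratheodory and Krasovsky solutions satisfy P2), while P1) and P3) can fail for both notions.
\item[(iii)] In the topological model with $\kappa=1$, all Caratheodory solutions satisfy P3).
\end{itemize}
\end{theorem}

The four parts of Theorem~\ref{t:1} are Propositions~\ref{p:kras}, \ref{p:cara}, \ref{p:uniq} and Examples~\ref{ex:m}--\ref{ex:t}. Table~\ref{tab} locates the parts of Theorem~\ref{t:2}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
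 & P1 & P2 & P3\\ \hline
Metric, both notions & Yes, Prop.~\ref{p:P12} & Yes, Prop.~\ref{p:P12} & Yes, Prop.~\ref{p:P3m}\\ \hline
Topological, Krasovsky & No, Ex.~\ref{ex:t} & Yes, Prop.~\ref{p:P12} & No, Ex.~\ref{ex:eq}\\ \hline
Topological, Caratheodory, $\kappa\ge2$ & No, Ex.~\ref{ex:t} & Yes, Prop.~\ref{p:P12} & No, Ex.~\ref{ex:eq}\\ \hline
Topological, Caratheodory, $\kappa=1$ & No, Ex.~\ref{ex:t} & Yes, Prop.~\ref{p:P12} & Yes, Prop.~\ref{p:P3t}\\ \hline
\end{tabular}
\caption{Where each property is proved or refuted.}\label{tab}
\end{table}

Three steps differ substantially from the earlier proofs.

\emph{Clustering.} In \cite{CFPR}, Theorem~\ref{t:2}(iii) is obtained by studying $\omega$-limit points, through nested selections of times and indices, a case analysis of aligned agents and a separation argument. Here we show that the sum of the nearest-neighbor distances decreases at least as fast as any agent moves, which gives convergence at once. The monotonicity of each of these distances and the structure of the nearest-neighbor graph are already in \cite{CFPR}; the new step is to add the derivatives along a path of that graph. Our treatment of the metric model is a version of the argument with ordered sums of \cite{BHT,HT}. The result of \cite{HT} was applied in higher dimension in \cite{SR}.

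\emph{Uniqueness.} The proofs in \cite{PR,CFPR} treat the two models separately, by computations on each switching surface and a dimension count for an exceptional set. We use one property shared by the models: each agent descends its own potential, which is a minimum of finitely many $C^{1,1}$ functions. This bounds the divergence of $f$ from below, and it also gives the sign of the jumps of $f$, computed directly in \cite{CFPR}. That a flow with controlled compression avoids small sets is an idea of Aizenman \cite{Aiz}, used for almost everywhere uniqueness in \cite{RS}. We apply it to mollified fields, as is customary since \cite{DL}, with weights that also exclude tangential contacts. A related theory, for fields with a one-sided Lipschitz bound such as the metric one, is developed in \cite{LS}.

\emph{Caratheodory solutions.} For the metric model, the edge-by-edge construction of \cite{PR} is replaced by a single maximization, in the spirit of the existence theory for cyclically monotone inclusions \cite{BCC}. For $\kappa=1$ we keep the pairing rule of \cite{CFPR}, but visit the agents in an order that makes a proof of termination unnecessary.

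The proofs of P1) and P2) are the usual ones, and the counterexamples are variants of those in \cite{CFPR,PR}.

\section{Generalized solutions: definitions and first properties}\label{s:def}

We repeatedly use the following rule.
\begin{itemize}
\item[\bf (R)] The maximum, or the minimum, of finitely many absolutely continuous functions is absolutely continuous. At almost every time, its derivative equals that of \emph{each} function attaining it.
\end{itemize}
Indeed, the difference of the two functions has an extremum at such a time. In particular, $\frac{d}{dt}|u|=\sgn(u)\,\dot u$ almost everywhere, with $\sgn 0=0$.

\subsection{Notions of solution}

\begin{definition}
A locally absolutely continuous curve $x(\cdot)$ is a \emph{Caratheodory solution} if $\dot x(t)=f(x(t))$ for almost every $t$. It is a \emph{Krasovsky solution} if $\dot x(t)\in K(x(t))$ for almost every $t$, where
\[
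K(x)=\bigcap_{\delta>0}\overline{\co}\,\{f(y):\|y-x\|<\delta\}.
\]
\end{definition}

Caratheodory solutions are Krasovsky solutions, because $f(x)\in K(x)$.

Let $G(x)=\{(i,j):j\in N_i(x)\}$ be the interaction graph. To any graph $G\subseteq V\times V$ we associate the locally Lipschitz field
\[
f_i^G(x)=\sum_{j:(i,j)\in G}\phi(x_j-x_i),
\]
so that $f(x)=f^{G(x)}(x)$. Let $\GG(x)$ be the set of graphs $G$ such that $x$ lies in the closure of $\{y:G(y)=G\}$. Since there are finitely many graphs and each $f^G$ is continuous, we have, as in \cite{CF,SR},
\begin{equation}\label{eq:K}
\GG(y)\subseteq\GG(x)\ \text{ for $y$ near $x$},\qquad K(x)=\co\{f^G(x):G\in\GG(x)\}.
\end{equation}
Hence, at almost every time, a Krasovsky solution satisfies
\begin{equation}\label{eq:b}
\dot x_i=\sum_{j\ne i} b_{ij}\,(x_j-x_i)\qquad\text{for some } b_{ij}=b_{ij}(t)\ge0.
\end{equation}
In the metric model, the graphs in $\GG(x)$ are symmetric and contain all pairs at distance less than $1$. There we can take $b_{ij}=b_{ji}$, with $b_{ij}=a(\|x_j-x_i\|)$ whenever $\|x_j-x_i\|<1$.

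\begin{example}[Non-uniqueness, metric]\label{ex:m}
Let $n=1$, $N=2$ and $\bar x=(0,1)$. The constant curve is a Caratheodory solution. So is the solution of $\dot x_1=-\dot x_2=\phi(x_2-x_1)$ from $\bar x$, since it has $|x_2-x_1|<1$ for $t>0$.
\end{example}

\begin{example}[Non-uniqueness and failure of P1), topological]\label{ex:t}
Let $n=1$. Place $\kappa+1$ agents at $-1$, another $\kappa+1$ at $1$, and a last agent at $z\in(-1,1)$. The two groups have zero velocity. The last agent has velocity $\kappa\phi(1-z)$ if $z>0$, and $\kappa\phi(-1-z)$ if $z<0$. Each of these two equations gives a Caratheodory solution with $z(0)=0$, and neither solution preserves the average.
\end{example}

\subsection{P1) and P2): average and support}

\begin{prop}[Average and support]\label{p:P12}
Krasovsky solutions satisfy P2) in both models, and P1) in the metric model, on their interval of definition.
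\end{prop}

\begin{proof}
Fix $\xi\in\R^n$. If $i$ maximizes $\xi\cdot x_i(t)$, then \eqref{eq:b} gives $\xi\cdot\dot x_i(t)\le0$. By (R), the support function $\max_i\xi\cdot x_i(t)$ of the convex hull is nonincreasing in $t$, which is P2). In the metric model, $b_{ij}=b_{ji}$ gives $\sum_i\dot x_i=0$.
\end{proof}

\subsection{Potentials and the switching set}

Let $\GG=\{G(y):y\in\R^m\}$, and define
\[
I(z)=\int_1^{\|z\|}a(r)\,r\,dr,\qquad W_i^G(x)=\sum_{j:(i,j)\in G}I(x_j-x_i),\qquad W_i=\min_{G\in\GG}W_i^G.
\]
Since $\nabla I=\phi$, we have $f_i^G=-\nabla_{x_i}W_i^G$. Potentials of this kind serve as Lyapunov functions in \cite{PR,CFPR}.

\begin{lemma}[Neighbors minimize the potential]\label{l:min}
If $G\in\GG(x)$, then $W_i^G(x)=W_i(x)$ for all $i$.
\end{lemma}

\begin{proof}
Among the numbers $I(x_j-x_i)$, $j\neq i$, the metric rule selects the negative ones and the topological rule selects the $\kappa$ smallest. This proves the claim for $G=G(x)$. The general case follows by continuity.
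\end{proof}

\begin{lemma}[The switching set]\label{l:theta}
There is a nonzero polynomial $\theta$ on $\R^m$ such that $G(\cdot)$ is locally constant outside the null set $\MM=\{\theta=0\}$, and the set $Z=\{\theta=0,\ \nabla\theta=0\}$ is covered by finitely many smooth submanifolds of codimension at least two.
\end{lemma}

\begin{proof}
For the metric model, let $\theta$ be the product of the factors $\|x_i-x_j\|^2-1$, $i<j$. For the topological model with $n\ge2$, take the factors
\[
\theta_{ijk}=\|x_j-x_i\|^2-\|x_k-x_i\|^2,\qquad j<k,\quad i\notin\{j,k\},
\]
and set aside the configurations with two coincident agents, which form subspaces of codimension $n$.

In both cases, at a remaining zero of a factor, its gradient has nonzero components exactly at the agents that the factor involves. So a remaining point of $Z$ is a common zero of two factors, and it suffices to check that their gradients are independent. This is clear if they involve different sets of agents. Otherwise they are $\pm\theta_{ijk}$ and $\pm\theta_{jik}$, and the triangle $x_ix_jx_k$ is equilateral. Then the $k$-th components $\pm2(x_i-x_k)$ and $\pm2(x_j-x_k)$ are not parallel.

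For the topological model with $n=1$, we have $\theta_{ijk}=(x_j-x_k)(x_j+x_k-2x_i)$. Take the product of these linear forms, using each hyperplane once.
\end{proof}

\section{Existence and uniqueness}

\subsection{Existence}

We construct Krasovsky solutions by mollification. The same construction gives the estimate needed for uniqueness.

\begin{prop}[Krasovsky solutions]\label{p:kras}
Consider either model.
\begin{itemize}
\item[(i)] Every $\bar x\in\R^m$ admits a Krasovsky solution on $[0,\infty)$.
\item[(ii)] Let $T>0$, and let $g_1,g_2,\ldots:\R^m\to[0,\infty]$ be lower semicontinuous and locally integrable. Then almost every $\bar x$ admits such a solution with $\int_0^Tg_l(x(t))\,dt<\infty$ for all $l$.
\end{itemize}
\end{prop}

\begin{proof}
It suffices to consider $\bar x$ in $B=\{x:\max_i\|x_i\|<R\}$, with $R$ arbitrary. By P2), solutions from $B$ remain in $B$, so we may replace $a(r)$ by $a(\min\{r,2R\})$. Then $\phi$ is globally Lipschitz. Hence $f$ grows at most linearly, and there is $L$ such that all the functions $W_i^G-\frac L2\|x\|^2$ are concave. Their minimum $W_i-\frac L2\|x\|^2$ is concave too.

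For $\eps=1,\frac12,\frac13,\dots$, let $\rho_\eps$ be a smooth probability density supported in the ball of radius $\eps$, and let $\Phi_t^\eps$ be the flow of $f*\rho_\eps$. By Lemmas~\ref{l:min} and~\ref{l:theta}, $f_i=-\nabla_{x_i}W_i$ almost everywhere. Convolution preserves the concavity above, so
\begin{equation}\label{eq:div}
\operatorname{div}(f*\rho_\eps)=-\sum_i\Delta_{x_i}(W_i*\rho_\eps)\ge-mL.
\end{equation}
By linear growth, for each $T$ the curves $t\mapsto\Phi_t^\eps(\bar x)$, with $\bar x\in B$ and $t\in[0,T]$, are equi-Lipschitz and lie in one ball $B'$.

(i) By the Arzel\`a--Ascoli theorem, any subsequence of the curves from $\bar x$ has a further subsequence converging locally uniformly on $[0,\infty)$, say to $x(\cdot)$. Let $t$ be a time at which $x(\cdot)$ is differentiable, and let $C_\delta=\overline{\co}\{f(y):\|y-x(t)\|<\delta\}$. For small $h>0$ and small $\eps$ in the subsequence, the velocity of the approximating curve lies in $C_\delta$ throughout $[t,t+h]$. Hence so does its difference quotient over this interval. Letting $\eps\to0$ and then $h\to0$ gives $\dot x(t)\in C_\delta$ for every $\delta>0$. Thus $x(\cdot)$ is a Krasovsky solution.

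(ii) Choose $c_l>0$ so that the lower semicontinuous function $g=\sum_l c_lg_l$ is integrable on $B'$. By \eqref{eq:div} and Liouville's formula, $\det D\Phi_t^\eps\ge e^{-mLT}$ for $t\in[0,T]$. Changing variables,
\[
\int_B\int_0^Tg(\Phi_t^\eps(\bar x))\,dt\,d\bar x\le Te^{mLT}\int_{B'}g.
\]
By Fatou's lemma, for almost every $\bar x\in B$ the inner integral is bounded along some subsequence. Extract from it a limit $x(\cdot)$ as in (i). Lower semicontinuity and Fatou's lemma give $\int_0^Tg(x(t))\,dt<\infty$.
\end{proof}

\begin{prop}[Caratheodory solutions]\label{p:cara}
In the metric model, and in the topological model with $\kappa=1$, every $\bar x\in\R^m$ admits a Caratheodory solution on $[0,\infty)$.
\end{prop}

\begin{proof}
It is enough to prove local existence. Indeed, Zorn's lemma then gives a maximal solution on some $[0,T)$. It is bounded by P2), hence Lipschitz, so if $T$ were finite it would have a limit at $T$ and could be continued. We shall find a graph $G$ such that the solution of $\dot x=f^G(x)$, $x(0)=\bar x$, solves \eqref{eq:model} for small $t>0$. Write $v=f^G(\bar x)$.

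\emph{Metric model.} Among the symmetric graphs that contain all pairs at distance less than $1$ in $\bar x$ and no pair at distance greater than $1$, choose $G$ maximizing $\|v\|$. Let $\{i,j\}$ be a pair at distance $1$, and let $u\ne0$ be the velocity that it would contribute: $u_i=-u_j=\phi(\bar x_j-\bar x_i)$, with all other components zero. The derivative of $I(x_j-x_i)$ at $t=0$ is $-u\cdot v$.

If the pair belongs to $G$, maximality gives $\|v-u\|\le\|v\|$, so $u\cdot v>0$ and the distance drops below $1$. If it does not, then $\|v+u\|\le\|v\|$, so $u\cdot v<0$ and the distance rises above $1$. Hence $G(x(t))=G$ for small $t>0$.

\emph{Topological model, $\kappa=1$.} Let $d_i=\min_{j\ne i}\|\bar x_j-\bar x_i\|$, let $A_i$ be the set of minimizers, and put $s_i=a(d_i)d_i$. If $k\in A_i$, then $d_k\le d_i$ and $s_k\le s_i$. We give each agent a target $\Gamma(i)\in A_i$, and thus a velocity $v_i=\phi(\bar x_{\Gamma(i)}-\bar x_i)$ of norm $s_i$, in such a way that
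\begin{equation}\label{eq:best}
\Gamma(i)\ \text{ minimizes }\ (\bar x_k-\bar x_i)\cdot v_k\ \text{ over }k\in A_i.
\end{equation}
Repeatedly take, among the agents without a target, an agent $i$ with least $d_i$. If all agents in $A_i$ have targets, define $\Gamma(i)$ by \eqref{eq:best}. Otherwise take $j\in A_i$ without a target. Then $d_j=d_i$, so $i\in A_j$, and we set $\Gamma(i)=j$ and $\Gamma(j)=i$. Whatever the later choices, \eqref{eq:best} holds for $i$, because
\[
(\bar x_j-\bar x_i)\cdot v_j=-d_is_i\le-d_is_k\le(\bar x_k-\bar x_i)\cdot v_k\qquad(k\in A_i).
\]
It holds for $j$ by symmetry.

Let $G=\{(i,\Gamma(i)):i\in V\}$. Fix $i$, $j=\Gamma(i)$ and $k\ne i,j$. It remains to show that, for small $t>0$, either $x_k=x_j$ or $\|x_j-x_i\|<\|x_k-x_i\|$. For $k\notin A_i$ this follows by continuity. If $\bar x_k=\bar x_j$, the agents located at that point have their targets there too, so they stay at rest. Finally, let $k\in A_i$ and $\bar x_k\ne\bar x_j$. Then $d_i>0$ and $v_i$ is a positive multiple of $\bar x_j-\bar x_i$, so $(\bar x_j-\bar x_i)\cdot v_i>(\bar x_k-\bar x_i)\cdot v_i$. Together with \eqref{eq:best}, this gives
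\[
(\bar x_j-\bar x_i)\cdot(v_j-v_i)<(\bar x_k-\bar x_i)\cdot(v_k-v_i).
\]
Thus $\|x_j-x_i\|^2-\|x_k-x_i\|^2$ vanishes at $t=0$ with negative derivative.
\end{proof}

\subsection{Almost everywhere uniqueness}

\begin{prop}[Uniqueness]\label{p:uniq}
In both models and for every $\kappa$, almost every $\bar x$ admits exactly one Krasovsky solution. This solution meets $\MM$ only finitely many times in each bounded time interval, and is therefore a Caratheodory solution.
\end{prop}

\begin{proof}
It suffices to work on $[0,T]$ for each integer $T$. Cover $Z$ by countably many compact subsets $Z_l$ of the submanifolds of Lemma~\ref{l:theta}. Consider the lower semicontinuous weights
\begin{equation}\label{eq:weights}
\dist(\cdot,Z_l)^{-1}\qquad\text{and}\qquad |\theta|^{-1/2}\,\mathbf 1_{\{\|\nabla\theta\|>1/l\}},\qquad l=1,2,\dots,
\end{equation}
with $0\cdot\infty=0$. They are locally integrable: the $r$-neighborhood of $Z_l$ has measure $O(r^2)$, and $\theta$ is a local coordinate wherever $\nabla\theta\ne0$. By Proposition~\ref{p:kras}, almost every $\bar x$ lies outside $\MM$ and admits a solution $x(\cdot)$ along which all the weights are integrable on $[0,T]$. Fix such a solution; it is Lipschitz by P2).

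Suppose that $p=x(t_0)\in\MM$ for some $t_0\in(0,T]$. We show in three steps that all solutions cross $\MM$ at $p$ in the same direction.

\smallskip
\emph{Step 1: $\MM$ is smooth at $p$.} If $p\in Z_l$, then $\dist(x(t),Z_l)\le C|t-t_0|$, which contradicts integrability of the first weight. Hence $\nu:=\nabla\theta(p)\ne0$. So $p$ has a neighborhood $U$ such that both sets $U^\pm=U\cap\{\pm\theta>0\}$ are connected. On them the interaction graph takes constant values $G^\pm\in\GG(p)$. Write $f^\pm=f^{G^\pm}$.

\smallskip
\emph{Step 2: one of the fields $f^\pm$ points strictly toward $\MM$.} Suppose instead that $\nu\cdot f^-(p)\le0\le\nu\cdot f^+(p)$. The functions $\nabla\theta\cdot f^\pm$ are Lipschitz near $p$, so for almost every $t$ near $t_0$,
\[
\frac{d}{dt}|\theta(x(t))|\ge-C|t-t_0|.
\]
(At times when $\theta(x(t))=0$, the left side vanishes by (R).) Integrating from $t<t_0$ to $t_0$ gives $|\theta(x(t))|\le C(t_0-t)^2$. This contradicts integrability of the second weight when $1/l<\|\nu\|$. Therefore, after changing the sign of $\theta$ if necessary, $\nu\cdot f^-(p)>0$.

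\smallskip
\emph{Step 3: every admissible velocity points the same way.} Let $G\in\GG(p)$ and $i\in V$. By Lemma~\ref{l:min}, the $C^1$ function $W_i^G-W_i^{G^-}$ is nonnegative on $U^-$ and vanishes at $p$. Its derivative at $p$ is thus nonnegative in every direction $w$ with $\nu\cdot w<0$, so its gradient is $-c_i\nu$ for some $c_i\ge0$. Taking the $i$-th component, we get $f_i^G(p)=f_i^-(p)+c_i\nu_i$. Hence
\[
\nu\cdot f^G(p)=\nu\cdot f^-(p)+\sum_ic_i\|\nu_i\|^2>0.
\]
By \eqref{eq:K}, it follows that $\nabla\theta(z)\cdot v>0$ for all $z$ near $p$ and all $v\in K(z)$. So $\theta$ increases strictly along every Krasovsky solution while it is near $p$.

\smallskip
In particular, the zeros of $\theta(x(\cdot))$ in $[0,T]$ are isolated, hence finite in number. Now let $y(\cdot)$ be any Krasovsky solution from $\bar x$ that agrees with $x(\cdot)$ on $[0,t_0]$, where $0\le t_0<T$, and is defined beyond $t_0$. Put $p=x(t_0)$. If $p\notin\MM$, both curves solve $\dot z=f^{G(p)}(z)$ just after $t_0$. If $p\in\MM$, both enter $U^+$ by Step 3, and solve $\dot z=f^+(z)$ just after $t_0$. These fields are locally Lipschitz, so in either case the curves agree beyond $t_0$. They therefore never separate.
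\end{proof}

\begin{remark}[Role of the divergence bound]
For a general discontinuous field, a set of codimension two need not be avoided by almost every solution. For the planar system $\dot y_1=-\sgn y_1+2\sgn y_2$, $\dot y_2=-2\sgn y_1-\sgn y_2$, solutions cross the axes transversally, yet $|y_1|+|y_2|$ decreases at rate $2$ and all of them reach the origin; see \cite{Fil} for such phenomena. Inequality \eqref{eq:div} is what rules out this behavior.
\end{remark}

\section{Asymptotic behavior}

\subsection{Equilibria that are not cluster points}

\begin{example}[Failure of P3), topological]\label{ex:eq}
At the configuration $z=0$ of Example~\ref{ex:t}, the limits of $f$ from the two sides are opposite. Hence $0\in K$, and the constant curve is a Krasovsky solution for every $\kappa\ge1$.

For $\kappa\ge2$, identify $\R^2$ with $\mathbb C$. Place $\kappa+1$ agents at each $\kappa$-th root of unity and one agent at the origin, with agents $1,\dots,\kappa$ at different roots. These $\kappa$ agents are the neighbors of the central one, and their contributions cancel. Hence $f=0$, and the constant curve is a Caratheodory solution.

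Neither configuration is a cluster point, since the central agent coincides with no other.
\end{example}

\subsection{P3): finite length and convergence to cluster points}

In both positive cases, we find a sum of distances whose decrease bounds the length of the trajectories.

\begin{prop}[Convergence, metric]\label{p:P3m}
Every Krasovsky solution of the metric model on $[0,\infty)$ has finite length and satisfies P3).
\end{prop}

\begin{proof}
Let $y_i$ denote one fixed coordinate of $x_i$, and put $\sigma_i=\sum_k\sgn(y_i-y_k)$. If $y_i>y_j$, then $\sigma_i-\sigma_j\ge2$: every $k$ contributes a nonnegative amount to this difference, and $k=i$ and $k=j$ contribute $1$ each. By (R), \eqref{eq:b} and the symmetry of $b_{ij}$, almost everywhere
\[
\frac{d}{dt}\sum_{i<j}|y_i-y_j|=\sum_i\sigma_i\dot y_i=-\sum_{i<j}b_{ij}(\sigma_i-\sigma_j)(y_i-y_j)\le-\sum_{i\ne j}b_{ij}|y_i-y_j|.
\]
Summing over the coordinates, we see that $D=\sum_{i<j}\|x_i-x_j\|_1$ satisfies
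\begin{equation}\label{eq:Dm}
-\dot D\ge\sum_{i\ne j}b_{ij}\|x_j-x_i\|\ge\sum_i\|\dot x_i\|.
\end{equation}
Since $D\ge0$, the solution has finite length, and hence a limit $x^\infty$. If $r=\|x_j^\infty-x_i^\infty\|$ belonged to $(0,1)$, then \eqref{eq:Dm} would give $-\dot D\ge a(r)r/2$ for almost all large $t$, which is impossible. So $x^\infty$ is a cluster point.
\end{proof}

\begin{prop}[Convergence, topological with $\kappa=1$]\label{p:P3t}
Let $x(\cdot)$ be a Caratheodory solution on $[0,\infty)$ of the topological model with $\kappa=1$. Put $d_i=\min_{j\ne i}\|x_j-x_i\|$ and $D=\sum_id_i$. Then
\begin{equation}\label{eq:Dt}
-\dot D\ge\max_i\|\dot x_i\|\qquad\text{almost everywhere.}
\end{equation}
In particular, each agent travels a distance at most $D(0)$, and P3) holds.
\end{prop}

\begin{proof}
Fix a time at which \eqref{eq:model} holds and (R) applies to every $d_i$. Let $\gamma(i)$ be the neighbor of $i$, and let $s_i=\|\dot x_i\|=a(d_i)d_i$. For $j=\gamma(i)$ we have $d_j\le d_i$, and so $s_j\le s_i$. If $d_i>0$ and $e$ is the unit vector from $x_i$ to $x_j$, then $\dot d_i=e\cdot(\dot x_j-\dot x_i)=e\cdot\dot x_j-s_i$. Therefore
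\begin{equation}\label{eq:di}
\dot d_i\le s_{\gamma(i)}-s_i\le0,\qquad\text{and}\qquad \dot d_i=-2s_i\ \text{ if }\gamma^2(i)=i.
\end{equation}
The same holds if $d_i=0$, since all the terms then vanish.

The map $\gamma^2$ does not increase the pair $(d_k,k)$ in the lexicographic order. Indeed, $d_{\gamma^2(k)}\le d_{\gamma(k)}\le d_k$. If equality holds throughout, then $k$ is among the agents nearest to $\gamma(k)$, and the tie rule gives $\gamma^2(k)\le k$. Consequently, for any $i$, the path $i,\gamma(i),\gamma^2(i),\dots$ reaches a first agent $l$ with $\gamma^2(l)=l$, and it has no repetition up to that point. Add \eqref{eq:di} over the agents of the path from $i$ to $l$, and use $\dot d_k\le0$ for all the others:
\[
\dot D\le(s_l-s_i)-2s_l\le-s_i.
\]
This proves \eqref{eq:Dt}. Hence $\int_0^\infty s_i\,dt\le D(0)$, and $x(t)$ converges. The function $s_i=a(d_i)d_i$ is integrable and has a limit, so $d_i\to0$. In the limit configuration every agent thus coincides with its neighbor.
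\end{proof}

\begin{remark}[Rate of convergence]
If $a(0)>0$, then \eqref{eq:Dt} gives $\dot D\le-a(0)D/N$. Under the hypotheses of Proposition~\ref{p:P3t}, we then have $\|x_i(t)-x_i^\infty\|\le D(t)\le D(0)\,e^{-a(0)t/N}$.
\end{remark}

\section{Further directions}

Two questions about the topological model with $\kappa\ge2$ are not settled here.
\begin{itemize}
\item Proposition~\ref{p:uniq} gives a Caratheodory solution for almost every initial datum. Its existence for every datum is conjectured in \cite{CFPR}.
\item Example~\ref{ex:eq} shows that a limit need not be a cluster point, but does not decide whether every solution has a limit. The proof of \eqref{eq:Dt} uses the fact that an agent is at least as fast as its neighbor, which is specific to $\kappa=1$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Aiz} M.~Aizenman. A sufficient condition for the avoidance of sets by measure preserving flows in $\R^n$. \emph{Duke Math. J.}, 45:809--813, 1978.

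\bibitem{Ayd} A.~Aydo\u{g}du, M.~Caponigro, S.~McQuade, B.~Piccoli, N.~Pouradier Duteil, F.~Rossi, and E.~Tr\'elat. Interaction network, state space, and control in social dynamics. In \emph{Active Particles, Volume 1}, pages 99--140. Springer, 2017.

\bibitem{BHT} V.~D. Blondel, J.~M. Hendrickx, and J.~N. Tsitsiklis. Continuous-time average-preserving opinion dynamics with opinion-dependent communications. \emph{SIAM J. Control Optim.}, 48:5214--5240, 2010.

\bibitem{BCC} A.~Bressan, A.~Cellina, and G.~Colombo. Upper semicontinuous differential inclusions without convexity. \emph{Proc. Amer. Math. Soc.}, 106:771--775, 1989.

\bibitem{CF} F.~Ceragioli and P.~Frasca. Continuous and discontinuous opinion dynamics with bounded confidence. \emph{Nonlinear Anal. Real World Appl.}, 13:1239--1251, 2012.

\bibitem{CFPR} F.~Ceragioli, P.~Frasca, B.~Piccoli, and F.~Rossi. Generalized solutions to opinion dynamics models with discontinuities. arXiv:2105.13159, 2021.

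\bibitem{CFR} F.~Ceragioli, P.~Frasca, and W.~S. Rossi. Modeling limited attention in opinion dynamics by topological interactions. arXiv:2003.08620, 2020.

\bibitem{DL} R.~J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. \emph{Invent. Math.}, 98:511--547, 1989.

\bibitem{Fil} A.~F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{HK} R.~Hegselmann and U.~Krause. Opinion dynamics and bounded confidence: models, analysis and simulation. \emph{J. Artif. Soc. Soc. Simul.}, 5(3), 2002.

\bibitem{HT} J.~M. Hendrickx and J.~N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. \emph{IEEE Trans. Automat. Control}, 58:214--218, 2013. Extended version: arXiv:1102.2361.

\bibitem{LS} P.-L. Lions and B.~Seeger. Transport equations and flows with one-sided Lipschitz velocity fields. arXiv:2306.13288, 2023.

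\bibitem{PR} B.~Piccoli and F.~Rossi. Generalized solutions to bounded-confidence models. arXiv:2012.00755, 2020.

\bibitem{RS} J.~C. Robinson and W.~Sadowski. Almost-everywhere uniqueness of Lagrangian trajectories for suitable weak solutions of the three-dimensional Navier--Stokes equations. \emph{Nonlinearity}, 22:2093--2099, 2009.

\bibitem{SR} S.~Tay Stamoulas and M.~Rathinam. Convergence, stability and robustness of multidimensional opinion dynamics in continuous time. arXiv:1507.05530, 2015.

\end{thebibliography}

\end{document}
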